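# Sharp adaptive convergence rates for the optimization of a fractional ordinary differential equation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a linear quadratic optimization problem with box constraints on the control, governed by a system of Caputo ordinary differential equations of order $\gamma\in(0,1)$. Otárola and Salgado proved convergence, without rates, of a discretization of this problem. We propose an adaptive scheme and bound its $L^2$ error in terms of the number $N$ of unknowns per component. For data in $H^s$, with any $s\ge0$, the error is $O(N^{-s-\gamma})$. For piecewise analytic data it is $O(e^{-c\sqrt N})$, and this bound also holds in the maximum norm. Neither the exponent $s+\gamma$ nor the square root can be improved with piecewise polynomial controls. No assumption on the active set is needed: we prove that, for piecewise analytic data, the optimal control always has finitely many switching points.

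## 1 Introduction

Fractional differential equations describe systems with memory, and their solutions are usually singular even when the data are smooth. Optimization under control constraints adds further singularities, which appear where a constraint becomes active or inactive. Their location is unknown, and it is not clear in advance that there are finitely many of them. The purpose of this note is to determine how fast the optimal control can nevertheless be approximated.

The setting is that of Otárola and Salgado [15]. Let $m,n\ge1$, $T>0$, $\mu>0$ and $\gamma\in(0,1)$. Let $\mathcal C$ be an $m\times n$ matrix and $\mathcal A$ a symmetric positive definite $n\times n$ matrix. Given $u_d\in L^2(0,T;\mathbb R^m)$, the *cost functional* is

$$J(u,z)=\frac12\int_0^T\big(|\mathcal Cu-u_d|^2+\mu|z|^2\big)\,dt. \tag{1.1}$$

Given $f\in L^2(0,T;\mathbb R^n)$ and $u_0\in\mathbb R^n$, the *state equation* is

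$$d_t^\gamma u+\mathcal Au=f+z\quad\text{in }(0,T],\qquad u(0)=u_0, \tag{1.2}$$

where $d_t^\gamma$ is the left-sided Caputo derivative. For $a,b\in\mathbb R^n$ with $a_i\le b_i$, the problem is to minimize (1.1) subject to (1.2) and the *control constraints*

$$z\in Z_{\rm ad}=\{v\in L^2(0,T;\mathbb R^n):a_i\le v_i\le b_i\ \text{a.e.},\ i=1,\dots,n\}. \tag{1.3}$$

Fractional optimal control goes back at least to Agrawal [1]. The main result of [15], its Theorem 7, concerns the L1 scheme with piecewise constant controls. It gives strong convergence of the discrete controls, but no rate; see also [2]. Rates have since been obtained for subdiffusion, where the Dirichlet Laplacian takes the place of $\mathcal A$. For $u_0=0$ and data with additional regularity in time, Jin, Li and Zhou [12] proved the order $\min\{1,\frac12+\gamma-\varepsilon\}$ on uniform meshes. Wang, Li and Xie [18] reached order one on graded meshes for targets that are $H^1$ in time. Spectral methods [19] converge faster when the exact solution is smooth, which it generally is not. For the state equation alone, Faustmann, Feischl and Niederkofler [8] recently proved optimal algebraic rates for an adaptive method of fixed degree. For the box-constrained problem, we know of no earlier result that derives arbitrarily high or root-exponential rates from hypotheses on the data.

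We replace the L1 scheme by a Galerkin scheme whose mesh and degree are chosen adaptively, without any knowledge of the regularity of the solution. Our main result, Theorem 4, shows that with $N$ unknowns per component the $L^2$ errors in the control, state and adjoint state are of size

$$N^{-s-\gamma}\ \text{ if } f,u_d\in H^s,\ s\ge0,\qquad\qquad e^{-c\sqrt N}\ \text{ if } f,u_d\text{ are piecewise analytic}. \tag{1.4}$$

The case $s=0$ has exactly the hypotheses of [15]. Theorem 5 gives corresponding lower bounds. The key to the second rate is Theorem 2, which states that switching points cannot accumulate when the data are piecewise analytic. It requires no transversality, strict complementarity or genericity. As in [15], the state space is finite dimensional throughout.

Section 1.1 collects notation and facts on fractional integrals. Section 2 treats the state equation and develops the regularity tools. Section 3 applies them to the optimization problem, presents the scheme, and proves the upper and lower bounds.

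### 1.1 Notation and fractional integrals

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,T)$, for functions with any number of components. The relation $A\lesssim B$ means $A\le CB$. Unless stated otherwise, the constants $C,c>0$ may depend on the problem and its data, but not on the discretization. A function is *piecewise analytic* if, on each open interval of some finite partition of $[0,T]$, it agrees with a function analytic near the closure of that interval.

Let $\mathcal T$ be a partition of $[0,T]$ into $M$ intervals of maximal length $\tau$. We denote by $\mathbb V=\mathbb V_k(\mathcal T)$ the possibly discontinuous piecewise polynomials of degree less than $k$, and by $\Pi$ the orthogonal projection onto $\mathbb V$. This space has $N=Mk$ unknowns per component. The pointwise projection onto the box is $(\Pr v)_i=\max\{a_i,\min\{b_i,v_i\}\}$.

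The Riemann–Liouville integral of order $\gamma$ and its adjoint are

$$Iv(t)=\frac1{\Gamma(\gamma)}\int_0^t(t-y)^{\gamma-1}v(y)\,dy,\qquad I^*v(t)=\frac1{\Gamma(\gamma)}\int_t^T(y-t)^{\gamma-1}v(y)\,dy .$$

By time reversal, the mapping properties stated for $I$ also hold for $I^*$. Young's inequality shows that $I:L^q\to L^{q'}$ is bounded if $0\le1/q-1/q'<\gamma$. Moreover,

$$(Iv,v)\ge0\qquad\text{for all }v\in L^2. \tag{1.5}$$

Indeed, $t^{\gamma-1}$ is a positive mixture of the kernels $e^{-\lambda t}$, $\lambda>0$, and $w=e^{-\lambda\cdot}*v$ satisfies $(w,v)=\frac12|w(T)|^2+\lambda\|w\|^2$.

Let $\mathcal Mv$ be the uncentered Hardy–Littlewood maximal function of $v$, extended by zero. Then $\|\mathcal Mv\|\lesssim\|v\|$. A dyadic decomposition, as in Hedberg [10], gives for $\delta>0$ and fixed $k\ge1$

$$\int_{|t-y|<\delta}\frac{|v(y)|\,dy}{|t-y|^{1-\gamma}}\lesssim\delta^\gamma\mathcal Mv(t),\qquad\int_{|t-y|>\delta}\frac{|v(y)|\,dy}{|t-y|^{1+k-\gamma}}\lesssim\delta^{\gamma-k}\mathcal Mv(t). \tag{1.6}$$

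**Lemma 1 (approximation of fractional integrals).** *For $v\in L^2$, every interval $e\subset(0,T)$ and every space $\mathbb V_k(\mathcal T)$,*

$$\inf_{c}\|Iv-c\|_{L^2(e)}\lesssim|e|^\gamma\|\mathcal Mv\|_{L^2(e)}, \tag{1.7}$$

$$\|(1-\Pi)Iv\|+\|I(1-\Pi)v\|\lesssim\tau^\gamma\|v\|. \tag{1.8}$$

*The constants depend only on $\gamma$. In addition, $I$ maps $L^\infty$ into $C^{0,\gamma}[0,T]$.*

*Proof.* Let $\delta=t-t'>0$, and split the integrals defining $Iv(t)$ and $Iv(t')$ at $t'-\delta$. Apply the first bound in (1.6) to the near parts. Apply the mean value theorem and the second bound to the difference of the far parts. This gives

$$|Iv(t)-Iv(t')|\lesssim|t-t'|^\gamma\big(\mathcal Mv(t)+\mathcal Mv(t')\big).$$

The last assertion follows, and integration of the square over $e\times e$ yields (1.7). Summing over $\mathcal T$ bounds the first term in (1.8). The second follows by duality from the same bound for $I^*$. ∎

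## 2 The state equation

### 2.1 Solution representation and regularity

We understand (1.2) in its integral form

$$u=u_0+I(f+z-\mathcal Au). \tag{2.1}$$

On every $L^q$, $1\le q\le\infty$, the power $I^l$ has norm at most $T^{l\gamma}/\Gamma(1+l\gamma)$. Hence $1+I\mathcal A$ is invertible on $L^q$, and (2.1) has a unique solution. Summing the Neumann series gives the Mittag-Leffler representation used in [15].

Sobolev spaces of high order are preserved neither by $I$ nor by $\Pr$. We therefore measure regularity by free-knot approximation [5]. Let

$$\sigma_{M,k}(v)=\inf\{\|v-V\|:V\in\mathbb V_k(\mathcal T),\ \mathcal T\text{ has at most }M\text{ intervals}\}.$$

For $r\ge0$, let $\mathbb A^r$ consist of all $v\in L^2$ such that $\sup_MM^r\sigma_{M,k}(v)<\infty$ for some $k$. Overlaying partitions shows that $\mathbb A^r$ is a linear space. Uniform partitions show that $H^r(0,T)\subset\mathbb A^r$.

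**Lemma 2 (regularity shift).** *If $r\ge0$ and $v\in\mathbb A^r$, then $\Pr v\in\mathbb A^r$ and $Iv,I^*v\in\mathbb A^{r+\gamma}$.*

*Proof.* If $V$ has $M$ pieces of degree less than $k$, then $\Pr V$ has at most $2nkM$ such pieces. Since $\Pr$ is nonexpansive, the first claim follows.

Let $k_0$ be an order that realizes $v\in\mathbb A^r$, and fix an integer $k>2(r+\gamma)$. We first show that, if $V$ has at most $M$ pieces of degree less than $k_0$, then

$$\sigma_{2MR,k}(IV)\lesssim M^{-\gamma}R^{-k}\|V\|\qquad\text{for all }R\in\mathbb N. \tag{2.2}$$

After adding uniform nodes, there are at most $2M$ pieces $e=(\alpha,\beta)$, each of length at most $T/M$. On $e$ write $V=\sum_l c_l(t-\alpha)^l$. Equivalence of norms on polynomials gives $|c_l||e|^l\lesssim\mathcal MV(t)$ for $t\in e$. The part of $IV(t)$ coming from $(\alpha,t)$ is $\sum_l c_l\,l!\,(t-\alpha)^{l+\gamma}/\Gamma(l+\gamma+1)$. Differentiating it, and using (1.6) for the part coming from $(0,\alpha)$, we find

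$$|(IV)^{(k)}(t)|\lesssim(t-\alpha)^{\gamma-k}\mathcal MV(t),\qquad t\in e.$$

A similar splitting is used in [8].

Divide $e$ at the points $x_i=\alpha+|e|(i/R)^{k/\gamma}$, and put $e_i=(x_i,x_{i+1})$. For $i\ge1$ we have $|e_i|\lesssim(x_i-\alpha)/i$. By the Bramble–Hilbert lemma, $IV$ is approximated on $e_i$ by a polynomial of degree less than $k$ with error at most

$$C|e_i|^k(x_i-\alpha)^{\gamma-k}\|\mathcal MV\|_{L^2(e_i)}\lesssim|e|^\gamma R^{-k}\|\mathcal MV\|_{L^2(e_i)}.$$

On $e_0$ the last bound holds by (1.7). Summing squares proves (2.2).

Now choose $V_i$ with at most $2^i$ pieces and $\|v-V_i\|\lesssim2^{-ir}$, and set $V_{-1}=0$. For $L\in\mathbb N$,

$$Iv=I(v-V_L)+\sum_{i=0}^LI(V_i-V_{i-1}).$$

Approximate the first term on $2^L$ equal intervals, using (1.8). Approximate the $i$th summand using (2.2) with $M=2^{i+1}$ and $R=\lceil2^{(L-i)/2}\rceil$. The total number of pieces is $O(2^L)$. The total error is at most a constant times

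$$2^{-L(r+\gamma)}+\sum_{i=0}^L2^{-i(r+\gamma)}2^{-k(L-i)/2}\lesssim2^{-L(r+\gamma)}.\qquad∎$$

### 2.2 Local behavior

Near a fixed time, $I$ and $I^*$ reduce to three operators acting on functions on $(0,1)$:

$$K_lv(x)=\int_0^1y^{\gamma-1}\kappa_l(x/y)\,v(y)\,dy,\qquad l=1,2,3,$$

$$\kappa_1(\theta)=\frac{(\theta-1)_+^{\gamma-1}}{\Gamma(\gamma)},\qquad\kappa_2(\theta)=\frac{(1-\theta)_+^{\gamma-1}}{\Gamma(\gamma)},\qquad\kappa_3(\theta)=\frac{(1+\theta)^{\gamma-1}}{\Gamma(\gamma)}.$$

Here $\theta_+^{\gamma-1}=0$ for $\theta\le0$. We use the following classes of real measurable functions on $(0,1)$, componentwise for vectors.

- $\mathcal H$ consists of the restrictions of bounded holomorphic functions on the unit disc.
- $\mathcal P$ is the span of the monomials $x^\beta(\log x)^\ell$, with $\beta\ge0$ and $\ell\in\mathbb N_0$.
- For $\lambda\ge0$, $\mathcal E_\lambda$ consists of all $v$ with $|v-\phi|\le Cx^\lambda$ for some $\phi\in\mathcal P$ and some $C$.

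Clearly $\mathcal H\subset\mathcal E_\lambda$ for every $\lambda$. We call $v$ *flat* if $|v(x)|\le C_\lambda x^\lambda$ for every $\lambda\ge0$.

**Lemma 3 (expansions).** *If $v\in\mathcal E_\lambda$, then $v^+=\max\{v,0\}\in\mathcal E_\lambda$ and $K_lv\in\mathcal E_{\lambda+\gamma/2}$. A function that belongs to every $\mathcal E_\lambda$ is either flat or has a constant nonzero sign near $0$.*

*Proof.* A nonzero $\phi\in\mathcal P$ is asymptotic, as $x\downarrow0$, to a nonzero multiple of one monomial. Thus $\phi^+$ equals $\phi$ or $0$ near the origin. Since $|v^+-\phi^+|\le|v-\phi|$, we get $v^+\in\mathcal E_\lambda$.

For the last claim, suppose $v$ is not flat. Choose $\lambda$ with $v\ne O(x^\lambda)$, and $\phi\in\mathcal P$ with $v-\phi=O(x^\lambda)$. Then $|\phi(x)|/x^\lambda\to\infty$, so $v$ has the sign of $\phi$ near $0$.

It remains to treat $K_lv$. This function is bounded on $[\frac12,1)$, so let $x<\frac12$. On $[0,1)$ we have $\kappa_l(\theta)=\sum_ic_i\theta^i$ with bounded coefficients. Therefore

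$$K_lv(x)=x^\gamma\int_0^2\theta^{\gamma-1}\kappa_l(1/\theta)\,v(x\theta)\,d\theta+\sum_{i\ge0}c_ix^i\int_{2x}^1y^{\gamma-1-i}v(y)\,dy. \tag{2.3}$$

The kernel of the first term is at most $|1-\theta|^{\gamma-1}/\Gamma(\gamma)$. This term thus maps $\mathcal P$ into $\mathcal P$, and $O(x^\lambda)$ into $O(x^{\lambda+\gamma})$. For the series there are two cases.

Suppose $v=O(x^\lambda)$. Choose a noninteger $\nu\in(\lambda+\gamma/2,\lambda+\gamma)$, so that $v=O(x^{\nu-\gamma})$. For $i<\nu$, writing $\int_{2x}^1=\int_0^1-\int_0^{2x}$ shows that the $i$th term is a multiple of $x^i$ plus $O(x^\nu)$. For $i>\nu$ it is bounded by $C2^{-i}x^\nu$. Hence the series belongs to $\mathcal E_\nu$.

Suppose $v=x^\beta(\log x)^\ell$. Then each term of the series belongs to $\mathcal P$. Fix $i_0>\beta+\lambda+2$, and for $i\ge i_0$ write $\int_{2x}^1=\int_{2x}^\infty-\int_1^\infty$. These terms add up to

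$$x^\gamma\int_2^\infty\Big(\sum_{i\ge i_0}c_i\theta^{\gamma-1-i}\Big)v(x\theta)\,d\theta+O(x^{i_0}),$$

and the first summand belongs to $\mathcal P$. ∎

Expansions give no information about flat functions, so for these we need a unique continuation result. For the fractional Laplacian, such results were proved by Fall and Felli [7] and, through Carleman estimates, by Rüland [16]. We also use increasingly singular weights. In our situation, however, only some affine functions of the solution of a system are flat. The remaining components produce poles of the Mellin transform along the real axis. We bypass these poles with the following classical result; see [13, Section 1].

**Levinson's log log theorem.** *Let $\Phi:(0,\beta)\to[e,\infty)$ be decreasing, with $\int_0^\beta\log\log\Phi<\infty$. The holomorphic functions $g$ on the rectangle $|\xi|<\alpha$, $|\eta|<\beta$ that satisfy $|g(\xi+\mathrm i\eta)|\le\Phi(|\eta|)$ for $\eta\neq0$ are uniformly bounded on each compact subset of the rectangle.*

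**Proposition 1 (unique continuation).** *Let $X\in L^\infty(0,1;\mathbb R^d)$, and let $Y=LX+y_0$ with a constant matrix $L$ and a constant vector $y_0$. Assume that*

$$X=F_0+\sum_{l=1}^3K_l(B_lX+F_l+W_l)\quad\text{in }(0,1), \tag{2.4}$$

*where the $B_l$ are constant matrices, $F_0,\dots,F_3\in\mathcal H$, and the $W_l$ are measurable with $|W_l|\le C|Y|$. If $Y$ is flat, then $Y=0$ almost everywhere near $0$.*

*Proof.* Write $\zeta=\xi+\mathrm i\eta$ and $\omega=1+1/|\eta|$. Set

$$\hat v(\zeta)=\int_0^1v(x)x^{-\zeta-1}dx,\qquad\mathcal N(\lambda)^2=\int_0^1|Y(x)|^2x^{-2\lambda-1}dx.$$

By flatness, $\hat Y$ and $\hat W_l$ are entire, and the nondecreasing function $\mathcal N$ is finite. Plancherel's theorem gives $2\pi\mathcal N(\lambda)^2=\int_{\mathbb R}|\hat Y(\lambda+\mathrm i\eta)|^2d\eta$. We shall show that $\mathcal N$ grows at most exponentially. All constants below are independent of $\lambda$ and $\zeta$.

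*Step 1: a difference equation.* For $\gamma-1<\xi<0$, the Beta integrals $\mathfrak m_l(\zeta)=\int_0^\infty\kappa_l(\theta)\theta^{-\zeta-1}d\theta$ converge. By the reflection formula,

$$\mathfrak m_1=\frac{\Gamma(\zeta+1-\gamma)}{\Gamma(\zeta+1)},\qquad\mathfrak m_2=\frac{\sin\pi(\zeta-\gamma)}{\sin\pi\zeta}\,\mathfrak m_1,\qquad\mathfrak m_3=-\frac{\sin\pi\gamma}{\sin\pi\zeta}\,\mathfrak m_1 .$$

The integral for $\mathfrak m_1$ converges for all $\xi>\gamma-1$ and shows that $|\mathfrak m_1(\zeta)|\le\mathfrak m_1(\xi)$. Both quotients of sines are bounded by $\coth(\pi|\eta|)\le\omega$. With $\epsilon=(1-\gamma)/2$, Stirling's formula gives

$$|\mathfrak m_l(\zeta)|\lesssim\omega\,(1+\xi)^{-\gamma},\qquad\xi\ge-\epsilon,\ \eta\ne0. \tag{2.5}$$

The sum in (2.4) also defines a function $\rho(x)$ for $x>1$, and $|\rho(x)|\lesssim x^{\gamma-1}$ there. Let $R(\zeta)=\int_1^\infty\rho(x)x^{-\zeta-1}dx$, which is holomorphic for $\xi>\gamma-1$. For $\gamma-1<\xi<0$, Fubini's theorem yields

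$$\hat X(\zeta)=\hat F_0(\zeta)-R(\zeta)+\sum_{l=1}^3\mathfrak m_l(\zeta)\big(B_l\hat X+\hat F_l+\hat W_l\big)(\zeta-\gamma). \tag{2.6}$$

If $F=\sum_i\varphi_ix^i\in\mathcal H$, the coefficients $\varphi_i$ are bounded. By the Schwarz lemma, $r_q=F-\sum_{i<q}\varphi_ix^i$ satisfies $|r_q(x)|\lesssim qx^q$, uniformly in $q\ge1$. Thus $\hat F$ is continued to $\xi<q$ by

$$\hat F(\zeta)=\sum_{i<q}\frac{\varphi_i}{i-\zeta}+\hat r_q(\zeta). \tag{2.7}$$

Consequently (2.6) continues $\hat X$, in steps of length $\gamma$, to the whole upper and lower half planes. In both of them $\hat Y=L\hat X-y_0/\zeta$.

*Step 2: the source terms.* Define

$$G(\zeta)=\begin{cases}|\hat F_0(\zeta)|+|R(\zeta)|+\sum_{l=1}^3\big(|\hat F_l|+|\hat W_l|\big)(\zeta-\gamma),&\xi\ge-\epsilon,\\[2pt] |\hat X(\zeta)|,&\xi<-\epsilon.\end{cases}$$

Let $\lambda\ge1$ and $\Lambda=\lambda+\mathcal N(\lambda-\gamma/2)$. We claim that, for all $\xi\le\lambda+\gamma/4$,

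$$G(\zeta)\lesssim\omega\Lambda,\qquad\|G(\xi+\mathrm i\,\cdot)\|_{L^2(|\eta|\ge1)}\lesssim\Lambda. \tag{2.8}$$

In the respective ranges of $\xi$, the functions $x^{-\xi}\rho$ on $(1,\infty)$ and $x^{-\xi}X$ on $(0,1)$ are uniformly bounded in $L^1(dx/x)\cap L^2(dx/x)$. This settles the terms $R$ and $\hat X$. For the terms $\hat F_l$, use (2.7) with $q=\lceil\lambda\rceil+2$. Finally, $\xi-\gamma\le\lambda-3\gamma/4$, so the Cauchy–Schwarz inequality gives

$$|\hat W_l(\zeta-\gamma)|\lesssim\int_0^1|Y|\,x^{-(\lambda-\gamma/2)}x^{\gamma/4}\,\frac{dx}x\lesssim\mathcal N(\lambda-\gamma/2).$$

By Plancherel's theorem, the $L^2$ norm of this term is at most $C\mathcal N(\xi-\gamma)\le C\Lambda$. This proves (2.8).

*Step 3: bounds away from the real axis.* By (2.5) and (2.6), for $\xi\ge-\epsilon$,

$$|\hat X(\zeta)|\le C\omega\big[(1+\xi)^{-\gamma}|\hat X(\zeta-\gamma)|+G(\zeta)\big].$$

Let $\nu$ be the least integer with $\xi-\nu\gamma<-\epsilon$. Since $1-\epsilon\ge\gamma$, we have $1+\xi-i\gamma\ge(\nu-i)\gamma$ for $0\le i<\nu$. Hence $\prod_{i<k}(1+\xi-i\gamma)\ge\gamma^kk!$ for $k\le\nu$. Iterating $\nu$ times, we obtain

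$$|\hat X(\zeta)|\le\sum_{k=0}^\nu\frac{(C\omega)^{k+1}}{(k!)^\gamma}\,G(\zeta-k\gamma).$$

For $y>0$ we have $(2y)^k/(k!)^\gamma\le\exp(\gamma(2y)^{1/\gamma})$, and so $\sum_ky^k/(k!)^\gamma\le2\exp(\gamma(2y)^{1/\gamma})$. Together with (2.8) and $\hat Y=L\hat X-y_0/\zeta$, this gives

$$\|\hat Y(\lambda+\mathrm i\,\cdot)\|_{L^2(|\eta|\ge1)}\lesssim\Lambda, \tag{2.9}$$

$$|\hat Y(\zeta)|\le\Lambda\exp\big(C|\eta|^{-1/\gamma}\big)\qquad\text{for }|\xi-\lambda|<\gamma/4,\ 0<|\eta|<2. \tag{2.10}$$

*Step 4: crossing the real axis.* The functions $\hat Y(\lambda+\cdot)/\Lambda$ are entire. By (2.10) they have, on a fixed rectangle, a common majorant with integrable double logarithm. Levinson's theorem gives $|\hat Y(\lambda+\mathrm i\eta)|\lesssim\Lambda$ for $|\eta|\le1$. Combining this with (2.9), we conclude that

$$\mathcal N(\lambda)\le C\big(\lambda+\mathcal N(\lambda-\gamma/2)\big),\qquad\lambda\ge1.$$

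By iteration, $\mathcal N(\lambda)\lesssim\delta^{-\lambda}$ for some $\delta\in(0,1)$. Therefore

$$\int_0^{\delta/2}|Y|^2\,\frac{dx}x\le(\delta/2)^{2\lambda}\mathcal N(\lambda)^2\to0\qquad\text{as }\lambda\to\infty.\qquad∎$$

### 2.3 Discretization of the state equation

Fix any space $\mathbb V=\mathbb V_k(\mathcal T)$. Given a control $v\in L^2$, we discretize (2.1) by seeking $U\in\mathbb V$ such that

$$U=\Pi\tilde U,\qquad\tilde U=u_0+I(f+\Pi v-\mathcal AU). \tag{2.11}$$

The function $\tilde U$ is the iterated Galerkin solution of Sloan [17].

The scheme is unconditionally stable. Indeed, $I_{\mathbb V}=\Pi I\Pi$ commutes with $\mathcal A^{1/2}$, so (1.5) gives $(I_{\mathbb V}\mathcal Aw,w)\ge0$ for all $w$. Hence (2.11) is uniquely solvable and, as operators on $L^2$,

$$\|(1+I_{\mathbb V}\mathcal A)^{-1}\|\le1,\qquad\|(1+I_{\mathbb V}^*\mathcal A)^{-1}\|\le1. \tag{2.12}$$

The linear part of the map $v\mapsto U$ is $S_{\mathbb V}=(1+I_{\mathbb V}\mathcal A)^{-1}I_{\mathbb V}$. Its adjoint is $S_{\mathbb V}^*=(1+I_{\mathbb V}^*\mathcal A)^{-1}I_{\mathbb V}^*$.

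## 3 The optimization problem

### 3.1 Existence, uniqueness and regularity

The reduced cost is continuous and strongly convex, so (1.1)–(1.3) has a unique solution [15, Theorem 5]. From now on $(u,z)$ denotes this solution. The gradient of the reduced cost at $z$ is $p+\mu z$, where $p=(1+I^*\mathcal A)^{-1}I^*\mathcal C^\top(\mathcal Cu-u_d)$ is the *adjoint state*. Optimality is equivalent to $(p+\mu z,v-z)\ge0$ for all $v\in Z_{\rm ad}$. Thus $(u,p,z)$ is the unique solution of

$$u=u_0+I(f+z-\mathcal Au),\qquad p=I^*\big(\mathcal C^\top(\mathcal Cu-u_d)-\mathcal Ap\big),\qquad z=\Pr(-p/\mu). \tag{3.1}$$

If $f$ and $u_d$ are bounded, so are $u$ and $p$, and Lemma 1 gives $u,p,z\in C^{0,\gamma}[0,T]$.

**Theorem 1 (regularity of finite order).** *If $s\ge0$ and $f,u_d\in\mathbb A^s$, then $u,p,z\in\mathbb A^{s+\gamma}$.*

*Proof.* We have $u,p,z\in L^2=\mathbb A^0$. If they belong to $\mathbb A^r$, then (3.1) and Lemma 2 place them in $\mathbb A^{\min\{r,s\}+\gamma}$. Finitely many repetitions give the claim. ∎

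**Theorem 2 (finitely many switching points).** *Let $f$ and $u_d$ be piecewise analytic. There is a finite partition of $[0,T]$ such that each of its open intervals $e$ has the following properties.*

1. *For each $i$, either $z_i\equiv a_i$ on $e$, or $z_i\equiv b_i$ on $e$, or $a_i<z_i<b_i$ on $e$.*
2. *The restrictions of $u,p,z$ to $e$ extend to bounded holomorphic functions on the open disc $D_e$ with diameter $e$.*

*Proof.* Introduce the *switching functions* $-p_i/\mu-a_i$ and $-p_i/\mu-b_i$. In terms of them,

$$z_i=a_i+(-p_i/\mu-a_i)^+-(-p_i/\mu-b_i)^+. \tag{3.2}$$

*Step 1: localization.* Fix $t_0\in[0,T]$ and a small $h>0$. For a bounded function $g$ on $(0,T)$, extended by zero, put $g_\pm(x)=g(t_0\pm hx)$ for $x\in(0,1)$. On each side of $t_0$ that lies in $[0,T]$,

$$(Ig)_+-h^\gamma(K_1g_++K_3g_-)\in\mathcal H,\qquad(Ig)_--h^\gamma K_2g_-\in\mathcal H .$$

Indeed, these differences equal $\Gamma(\gamma)^{-1}\int_{y<t_0-h}(t_0-y\pm hx)^{\gamma-1}g(y)\,dy$. For complex $|x|<1$, the real part of $t_0-y\pm hx$ exceeds $t_0-h-y>0$. The integral is therefore holomorphic and bounded. The same formulas hold for $I^*$ with $+$ and $-$ interchanged.

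Let $X=(u_+,p_+,u_-,p_-)$ and $\mathbf z=(z_+,z_-)$, omitting the exterior side if $t_0\in\{0,T\}$. For all small $h$ we have $f_\pm,(u_d)_\pm\in\mathcal H$. Hence (3.1) gives

$$X=F_0+\sum_{l=1}^3K_l(B_lX+B_l'\mathbf z+F_l) \tag{3.3}$$

with constant matrices $B_l,B_l'$ and $F_0,\dots,F_3\in\mathcal H$.

*Step 2: signs of the switching functions.* Since $X$ is bounded, $X\in\mathcal E_0$. By (3.2), (3.3) and Lemma 3, $X\in\mathcal E_\lambda$ implies $X\in\mathcal E_{\lambda+\gamma/2}$. So $X$ belongs to every $\mathcal E_\lambda$. By Lemma 3 again, on each side of $t_0$ each switching function is either flat or has a constant nonzero sign near $t_0$.

Decrease $h$ so that those which are not flat have constant sign for $x\in(0,1)$. Collect the flat ones, if there are any, in a vector $Y$. This vector is an affine function of $X$. Each positive part in (3.2) is now zero, affine in $X$, or bounded by $|Y|$. Thus (3.3) has the form (2.4). By Proposition 1 and continuity, $Y\equiv0$ near $0$.

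It follows that, on a small open interval on either side of $t_0$, each switching function is everywhere positive, everywhere negative, or identically zero. Compactness of $[0,T]$ proves assertion 1.

*Step 3: holomorphic extension.* Refine the partition so that its intervals are short and the data extend boundedly and holomorphically to each $D_e$. On $e=(\alpha,\beta)$, each $z_i$ is constant or equals $-p_i/\mu$. Hence $w=(u,p)$ satisfies

$$w=F+I_\alpha B'w+I_\beta^*B''w\quad\text{on }e. \tag{3.4}$$

Here $B',B''$ are matrices whose norms are bounded independently of $e$, and

$$I_\alpha v(t)=\frac{(t-\alpha)^\gamma}{\Gamma(\gamma)}\int_0^1(1-\theta)^{\gamma-1}v\big(\alpha+\theta(t-\alpha)\big)\,d\theta,$$

with $I_\beta^*$ defined symmetrically. Because $D_e$ is convex, both operators act on the space $H^\infty(D_e)$ of bounded holomorphic functions. Their norms there, and on $L^\infty(e)$, are at most $|e|^\gamma/\Gamma(1+\gamma)$.

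The function $F$ collects $u_0$, the images of data and constants under $I_\alpha$ and $I_\beta^*$, and the integrals over $(0,\alpha)$ and $(\beta,T)$. As in Step 1, these last integrals are bounded and holomorphic on $D_e$. So $F\in H^\infty(D_e)$. For short $e$, the right side of (3.4) is a contraction on both $H^\infty(D_e)$ and $L^\infty(e)$. The two fixed points agree on $e$, which proves assertion 2. ∎

The next consequence uses the classical geometric meshes of [6, 9].

**Corollary 1 (exponential approximability).** *If $f$ and $u_d$ are piecewise analytic, there is $M_0\in\mathbb N$ such that $\sigma_{M_0k,k}(u,p,z)\lesssim2^{-k/2}$ for all $k\ge1$.*

*Proof.* Map each interval of Theorem 2 onto $(-1,1)$, and insert the nodes $\pm(1-2^{-l})$, $0\le l\le k$. On the two end elements approximate by zero, with $L^2$ error $O(2^{-k/2})$. The midpoint of any other element lies at a distance of three half-lengths from the unit circle. On such an element, the Taylor polynomial of degree $k-1$ has uniform error $O(3^{-k})$. ∎

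### 3.2 Discretization

We follow the variational approach of Hinze [11] and keep the admissible set unchanged. With $U$ and $\tilde U$ determined from $v$ by (2.11), the discrete problem is

$$\min_{v\in Z_{\rm ad}}\mathcal J_{\mathbb V}(v),\qquad\mathcal J_{\mathbb V}(v)=\frac12\|\mathcal CU\|^2-(\mathcal C\tilde U,u_d)+\frac12\|u_d\|^2+\frac\mu2\|v\|^2. \tag{3.5}$$

This differs from $J(U,v)$ only by the use of $\tilde U$ in the cross term, which spares us from resolving $u_d$ on the mesh. The functional is continuous and strongly convex, so it has a unique minimizer $Z$.

### 3.3 Discrete optimality conditions

Given $U$, the discrete adjoint state is the function $P\in\mathbb V$ with

$$P=\Pi\tilde P,\qquad\tilde P=I^*\big(\mathcal C^\top(\mathcal CU-u_d)-\mathcal AP\big). \tag{3.6}$$

It is well defined by (2.12).

**Theorem 3 (optimality conditions).** *A control $Z$ solves (3.5) if and only if $Z=\Pr(-P/\mu)$, where $U$ solves (2.11) with $v=Z$ and $P$ solves (3.6).*

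*Proof.* A variation $\delta v$ produces $\delta\tilde U=Iw$ and $\delta U=\Pi Iw$, where $w=\Pi\delta v-\mathcal A\delta U\in\mathbb V$. Since $\mathcal C^\top\mathcal CU\in\mathbb V$, the derivative of the first two terms of $\mathcal J_{\mathbb V}$ is

$$\big(\mathcal C^\top(\mathcal CU-u_d),Iw\big)=(\tilde P+I^*\mathcal AP,w)=(P,w+\mathcal A\delta U)=(P,\delta v).$$

Optimality is therefore equivalent to $Z\in Z_{\rm ad}$ and $(P+\mu Z,v-Z)\ge0$ for all $v\in Z_{\rm ad}$. This is the projection formula. ∎

In particular, (3.5) is equivalent to a system of $2nN$ equations for the coefficients of $U$ and $P$. For $k=1$ the control is piecewise constant, as in [15].

**Proposition 2 (quasi-best approximation).** *For every space $\mathbb V_k(\mathcal T)$,*

$$\|u-U\|+\|p-P\|+\|z-Z\|\lesssim E:=\|(1-\Pi)u\|+\|(1-\Pi)p\|+\tau^\gamma\|(1-\Pi)z\|.$$

*The constant depends only on $\gamma,T,\mu,\mathcal A$ and $\mathcal C$.*

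*Proof.* Apply $\Pi$ to (3.1) and subtract the result from (2.11) and (3.6):

$$\begin{aligned}(1+I_{\mathbb V}\mathcal A)(U-\Pi u)&=I_{\mathbb V}(Z-z)-\Pi I(1-\Pi)(z-\mathcal Au),\\(1+I_{\mathbb V}^*\mathcal A)(P-\Pi p)&=I_{\mathbb V}^*\mathcal C^\top\mathcal C(U-\Pi u)-\Pi I^*(1-\Pi)(\mathcal C^\top\mathcal Cu-\mathcal Ap).\end{aligned}$$

By (1.8) and $(1-\Pi)^2=1-\Pi$, the last term in each line has norm $O(E)$. Then (2.12) gives, in $L^2$,

$$U-u=S_{\mathbb V}(Z-z)+O(E),\qquad P-p=S_{\mathbb V}^*\mathcal C^\top\mathcal CS_{\mathbb V}(Z-z)+O(E).$$

Adding the continuous and discrete variational inequalities, we obtain

$$\mu\|Z-z\|^2\le-(P-p,Z-z)\le-\|\mathcal CS_{\mathbb V}(Z-z)\|^2+CE\|Z-z\|.$$

This bounds $Z-z$, and hence also $U-u$ and $P-p$. ∎

### 3.4 Convergence

It remains to find good spaces without knowing $(u,p,z)$. We alternate between solving the discrete problem and building a near-best space for a computed function. This principle is familiar from $hp$-adaptivity [3, 4]. The meshes come from equidistribution of local errors, a standard device in free-knot approximation [5].

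Given $W\in L^2$ and $k\ge1$, let $\epsilon_k(\alpha,\beta)$ be the $L^2(\alpha,\beta)$ distance from $W$ to the polynomials of degree less than $k$. It is continuous and nondecreasing in $\beta$, and it tends to zero as $\beta\downarrow\alpha$. The *sweep* with threshold $\delta>0$ sets

$$t_0=0,\qquad t_{i+1}=\max\{t\in(t_i,T]:\epsilon_k(t_i,t)\le\delta\},$$

and stops when it reaches $T$.

**Algorithm.** Let $\mathbb V^1$ be the space of constants, and solve (3.5) on it. A subscript $j$ marks the quantities associated with $\mathbb V^j$. For $j=2,3,\dots$:

1. Set $W_j=(\tilde U_{j-1},\tilde P_{j-1},j^{-\gamma/2}Z_{j-1})$.
2. Run through the integer pairs $(M,k)$ with $M\ge j$ and $k\ge1$, in order of increasing $Mk$, breaking ties by $k$. Call a pair *acceptable* if the sweep for $W_j$, with order $k$ and threshold $2^{-j}/\sqrt M$, reaches $T$ in at most $2M$ steps. Take the first acceptable pair.
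3. Form $\mathcal T_j$ from the nodes of this sweep and the nodes $iT/j$, $0<i<j$. Set $\mathbb V^j=\mathbb V_k(\mathcal T_j)$ and solve (3.5) on it.

Integrals, the nodes of the sweep, and solutions of the finite dimensional problems are taken to be exact. We measure the size of the discretization by $N_j$, the number of unknowns per component of $\mathbb V^j$. Note that $N_j\ge j$.

**Lemma 4 (mesh selection).** *Every pair with $M\ge j$ and $\sigma_{M,k}(W_j)<2^{-j}$ is acceptable, and $N_j\le3Mk$ for every such pair. In particular, the search in the algorithm terminates. Moreover, $\|(1-\Pi_j)W_j\|\le\sqrt2\,2^{-j}$.*

*Proof.* Let $V$ have at most $M$ pieces of degree less than $k$, with $\|W_j-V\|<2^{-j}$. Suppose the pair is not acceptable. Then each of the first $2M$ intervals of the sweep has local error exactly $2^{-j}/\sqrt M$. At least $M$ of them contain no node of $V$ in their interior. This forces $\|W_j-V\|\ge2^{-j}$, a contradiction.

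Such pairs exist because step functions are dense in $L^2$. The selected pair $(M',k')$ has $M'k'\le Mk$ and yields at most $2M'+j\le3M'$ intervals. The last claim follows by summing the squares of at most $2M'$ local errors. ∎

We can now prove the main result.

**Theorem 4 (convergence).** *Let $f,u_d\in L^2$, and set $\mathrm{err}_j=\|u-U_j\|+\|p-P_j\|+\|z-Z_j\|$. Then $\mathrm{err}_j\lesssim2^{-j}$ and, for all sufficiently large $j$,*

$$N_j\le3\min\big\{(M+j)k:\sigma_{M,k}(u,p,z)<2^{-j-1}\big\}. \tag{3.7}$$

*Moreover:*

1. *If $s\ge0$ and $f,u_d\in\mathbb A^s$, in particular if $f,u_d\in H^s$, then $\mathrm{err}_j\lesssim N_j^{-s-\gamma}$.*
2. *If $f$ and $u_d$ are piecewise analytic, then $\mathrm{err}_j\lesssim e^{-c\sqrt{N_j}}$ for some $c>0$.*

*Proof.* Put $w_j=(u,p,j^{-\gamma/2}z)$ and $E_j=\|(1-\Pi_j)w_j\|$. Since $\tau_j\le T/j$, Proposition 2 gives $\mathrm{err}_j\lesssim E_j$. From (3.1), (2.11) and (3.6),

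$$\begin{aligned}u-\tilde U_j&=I\big[(1-\Pi_j)z+\Pi_j(z-Z_j)-\mathcal A(u-U_j)\big],\\p-\tilde P_j&=I^*\big[\mathcal C^\top\mathcal C(u-U_j)-\mathcal A(p-P_j)\big].\end{aligned} \tag{3.8}$$

Both brackets have norm at most $Cj^{\gamma/2}E_j$.

Let $\Pi$ be the projection onto any space $\mathbb V_k(\mathcal T)$ with $\tau\le T/j$. Use (3.8) with index $j-1$, together with (1.8), for the first two components of $w_j-W_j$. For the third, use $\|z-Z_{j-1}\|\lesssim E_{j-1}$. We obtain

$$\|(1-\Pi)(w_j-W_j)\|\le C_0\,j^{-\gamma/2}E_{j-1}, \tag{3.9}$$

with $C_0$ independent of $j$ and $\Pi$. Taking $\Pi=\Pi_j$ and using Lemma 4, we get

$$2^jE_j\le\sqrt2+2C_0\,j^{-\gamma/2}\,2^{j-1}E_{j-1}.$$

The factor $2C_0j^{-\gamma/2}$ is eventually less than $\frac12$, so $2^jE_j$ is bounded. Hence $\mathrm{err}_j\lesssim E_j\lesssim2^{-j}$.

In particular, the right side of (3.9) is at most $2^{-j-1}$ for large $j$. Suppose $\sigma_{M,k}(u,p,z)<2^{-j-1}$, and take a partition that realizes this inequality. Add to it the nodes $iT/j$. The resulting space has at most $M+j$ intervals, and by (3.9) its projection satisfies $\|(1-\Pi)W_j\|<2^{-j}$. Lemma 4 now gives (3.7).

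In case 1, Theorem 1 allows us to take $k$ fixed and $M\lesssim2^{j/(s+\gamma)}$ in (3.7). Thus $N_j\lesssim2^{j/(s+\gamma)}$. In case 2, Corollary 1 allows $k\lesssim j$ and $M\lesssim j$, so $N_j\lesssim j^2$. Both rates follow from $\mathrm{err}_j\lesssim2^{-j}$. ∎

**Corollary 2 (uniform convergence).** *If $f$ and $u_d$ are piecewise analytic, then for some $c>0$*

$$\|u-U_j\|_{L^\infty}+\|p-P_j\|_{L^\infty}+\|z-Z_j\|_{L^\infty}\lesssim e^{-c\sqrt{N_j}}.$$

*Proof.* The order of $\mathbb V^j$ satisfies $k\le N_j\lesssim j^2$. Polynomials of degree less than $k$ obey $\|V\|_{L^\infty(e)}\le k|e|^{-1/2}\|V\|_{L^2(e)}$. Hence $\Pi_j$ has norm $O(k)$ on $L^\infty$ and, by interpolation, on every $L^q$ with $q\ge2$.

Let $w$ be a scalar component of $(1-\Pi_j)(u,p,z)$. Since $u,p,z\in C^{0,\gamma}$, Markov's inequality shows that $w$ is $\gamma$-Hölder on each element, with constant $H\lesssim k^3$. Also, $w$ has mean zero on each element, so it vanishes somewhere in it. Therefore $|w|\ge\frac12\|w\|_{L^\infty}$ on an interval of length $(\|w\|_{L^\infty}/2H)^{1/\gamma}$. It follows that

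$$\|w\|_{L^\infty}^{2+1/\gamma}\lesssim H^{1/\gamma}\|w\|^2\lesssim j^{6/\gamma+\gamma}4^{-j},$$

and so $\|w\|_{L^\infty}\lesssim e^{-cj}$.

Let $d_q$ be the sum of the three errors in $L^q$. We have $u-U_j=(1-\Pi_j)u+\Pi_j(u-\tilde U_j)$, and likewise for $p$. We also have $|z-Z_j|\le|p-P_j|/\mu$. Thus (3.8) gives

$$d_{q'}\lesssim ke^{-cj}+k^2d_q\qquad\text{if }q\ge2\text{ and }0\le1/q-1/q'<\gamma.$$

A fixed number of such steps leads from $d_2\lesssim2^{-j}$ to $d_\infty\lesssim e^{-c'j}$. Since $N_j\lesssim j^2$, the claim follows. ∎

### 3.5 Sharpness

Let $\Sigma_N$ consist of all functions $V$ and $\Pr V$, where $V$ belongs to any space $\mathbb V_k(\mathcal T)$ with at most $N$ unknowns per component. Then $Z_j\in\Sigma_{N_j}$. The controls of [15] with $N$ time steps also belong to $\Sigma_N$.

Lower bounds of root-exponential type for the model function $x^\gamma$ are classical [6, 9]. We give a direct argument that applies to the optimal control. It uses a product of the kind introduced by Newman [14].

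**Theorem 5 (lower bounds).**

1. *Let $s\ge0$ and $r=s+\gamma$. There is a problem with $m=n=1$ and $f,u_d\in H^s$ such that, for all $N\ge2$,*
$$\inf_{Z\in\Sigma_N}\|z-Z\|\gtrsim N^{-r}(\log N)^{-2r-2}.$$
2. *Let $f,u_d$ be piecewise analytic. Suppose that, for some $i$, we have $a_i<0<b_i$ and the $i$th component of $\mathcal C^\top(\mathcal Cu(T)-u_d(T-))$ is nonzero. Then, for all $N\ge1$,*
$$\inf_{Z\in\Sigma_N}\|z-Z\|\ge e^{-C\sqrt N}.$$

The hypothesis of part 2 holds, for example, if $m=n=1$, $\mathcal C=1$, $a<0<b$, $f=0$, and $u_d$ is a large constant. Indeed, $u$ is bounded independently of $u_d$.

*Proof.* *Part 1.* Take $\mathcal A=\mathcal C=1$, $u_0=0$ and $b=-a=1$. Fix $\psi\in C_0^\infty(0,1)$ with $|\psi|\le1$ that takes both signs. Choose disjoint intervals $e_l\subset(T/4,3T/4)$, $l\ge1$, of length $cl^{-2}\le1$. Divide $e_l$ into $2^l$ cells of length $h_l$. Let $\phi_l$ equal $l^{-1}h_l^r\psi((t-\alpha)/h_l)$ on each cell $(\alpha,\alpha+h_l)$, and zero outside $e_l$.

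For each fixed integer $\nu\ge0$ we have $\|\phi_l\|_{H^\nu(\mathbb R)}\lesssim l^{-2}h_l^{r-\nu}$. Interpolation gives $\|\phi_l\|_{H^r(\mathbb R)}\lesssim l^{-2}$. Hence $\phi=\sum_l\phi_l$ belongs to $H^r$, and $|\phi|\le1$.

On $C_0^\infty(0,T)$, the right-sided Caputo derivative $d_{T-t}^\gamma$ is a right inverse of $I^*$, and it is the restriction of a Fourier multiplier of modulus $|\xi|^\gamma$. Thus $g=\sum_ld_{T-t}^\gamma\phi_l$ belongs to $H^s(0,T)$, and $I^*g=\phi$. With $f=-\phi$ and $u_d=\mu(g+\phi)$, the solution of (3.1) is $(u,p,z)=(0,-\mu\phi,\phi)$.

The sign of any $Z\in\Sigma_N$ is locally constant outside a set of fewer than $N$ points. Choose $l$ with $2N\le2^l<4N$. Then $Z$ has constant sign on at least half of the cells of $e_l$, whereas $z$ takes both signs on each cell. Consequently

$$\|z-Z\|^2\gtrsim2^l\,l^{-2}h_l^{2r+1}\gtrsim l^{-4r-4}2^{-2lr},$$

which is the claim.

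*Part 2.* The function to which $I^*$ is applied in (3.1) is $\gamma$-Hölder near $T$. Since $p(T)=0$, its $i$th component has a nonzero limit at $T$. Hence there are $c_0\ne0$ and $x_0,d>0$ such that, for $0<x<x_0$,

$$z_i(T-x)=c_0x^\gamma+O(x^{2\gamma}),\qquad a_i+d\le z_i(T-x)\le b_i-d.$$

Let $Z$ be $V$ or $\Pr V$, where $V$ has $M$ pieces of degree less than $k$ and $Mk\le N$. Put $w(x)=(z_i-V_i)(T-x)$. Then $|(z_i-Z_i)(T-x)|\ge\min\{d,|w(x)|\}$ on $(0,x_0)$.

Set $q=e^{-1/\sqrt N}$ and $Qv(x)=v(qx)$. The operator $\Delta=\prod_{l=0}^{k-1}(Q-q^l)$ annihilates polynomials of degree less than $k$, and it multiplies $x^\gamma$ by $\prod_l(q^\gamma-q^l)$. The moduli of its coefficients add up to $\prod_l(1+q^l)$. So, if $x<x_0$ and $[q^kx,x]$ contains no node of $V(T-\cdot)$, then

$$\max_{0\le l\le k}|w(q^lx)|\ge|c_0|\Theta x^\gamma-C_1x^{2\gamma},\qquad\Theta=\prod_{l=0}^{k-1}\frac{|q^\gamma-q^l|}{1+q^l}. \tag{3.10}$$

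With $c_\gamma=\min\{\gamma,(1-\gamma)/2\}$ we have $|q^\gamma-q^l|\ge q^\gamma(1-q^{c_\gamma(l+1)})$. Moreover,

$$q^k\ge e^{-\sqrt N},\qquad\sum_{l\ge0}\log(1+q^l)\le1+\sqrt N,\qquad-\sum_{l\ge1}\log(1-q^{c_\gamma l})\le\frac{\pi^2\sqrt N}{6c_\gamma},$$

the last by comparison with an integral. Hence $\Theta\ge e^{-C\sqrt N}$.

Take $x_1=e^{-C_2\sqrt N}$, with $C_2$ independent of $N$ and so large that $x_1\le x_0$ and $C_1x_1^\gamma\le|c_0|\Theta/2$. Consider the $M$ disjoint intervals $(q^{k+1}y,y)$ with $y=x_1q^{\nu(k+1)}$, $0\le\nu<M$. One of them contains no node, and its right endpoint satisfies $y\ge x_1e^{-2\sqrt N}$. By (3.10), $\max_l|w(q^lx)|\ge e^{-C\sqrt N}$ for all $x\in(qy,y)$. Therefore

$$\|z-Z\|^2\ge q^k\int_{qy}^y\sum_{l=0}^k\min\{d,|w(q^lx)|\}^2\,dx\ge e^{-C'\sqrt N}.\qquad∎$$
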